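# The Price of an Affine Coupling Is Two Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An affine coupling layer only normalizes conditional means and variances, whereas a spline coupling can normalize entire conditional distributions. We ask how many passive dimensions this extra flexibility is worth. Under a uniformly random rotation, the answer is two. For every data distribution, an affine layer with two more passive dimensions reduces the loss per active dimension at least as much as the best elementwise coupling. One more dimension is not enough. More generally, we determine all joint values that the gains of both layer types can take across all splits: their closure is an explicit polyhedral cone. The main tool is a sharp inequality in three dimensions. The passive density times the learnt conditional variance, multiplied by $2\pi$, dominates the uniform distribution in convex order.

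## 1 Introduction

A coupling layer rotates its input, keeps $D_P$ *passive* coordinates, and transforms each of the $D_A$ *active* coordinates depending on the passive ones. The transformation may be affine [2] or a flexible monotone function such as a spline [6].

Draxler et al. [3] computed the optimal affine layer. It standardizes each active coordinate given the passive ones. It leaves behind the entropy gap between that conditional distribution and its Gaussian fit, which a spline could remove. For a given rotation and split, the gap can be arbitrarily large while the affine layer gains nothing.

However, an affine layer can also be strengthened by showing it more coordinates. This raises the question of an exchange rate: *how many additional passive dimensions make up for ignoring all higher moments?* One might expect the answer to depend on the dimension, the tails and the smoothness of the data. We show that it does not. Averaging over rotations throughout, our contributions are:

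- A sharp law that ties the scale learnt by an affine layer to the density of its passive input (Section 3.2).
- The complete list of constraints between the gains of affine and unrestricted couplings, in every dimension (Section 3.3), and the distributions that generate all possible gains (Section 3.4).
- The exchange rate. After two coordinates are moved to the passive side, an affine layer achieves at least the fraction $1-2/D_A$ of the gain of any elementwise coupling. This fraction is optimal (Section 3.5).

Section 4 draws consequences for flows with several layers.

## 2 Related Work

The closest work is [5]. It splits the loss into a passive term, the dependence among the active coordinates, their conditional negentropies and the affine gain. It also proves that the affine gain vanishes for all rotations only at the standard normal distribution. Hence affine and more expressive layers stop improving at the same point. We determine how large the two gains can be relative to each other. The rates for random rotations in [4] concern the covariance part of the loss. The universality theorem of [12] concerns several jointly designed layers and Wasserstein distance.

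The monotonicity of averaged conditional entropies goes back to Han [9]. Conditional central limit theorems [15] bound the negentropy of a noisy random projection, with error terms that are small under concentration assumptions in high dimension. Our comparison has no error term and needs only a finite loss.

Our proofs borrow from geometry. The mean in Lemma 1 is an instance of the Blaschke–Petkantschin formula [17]. The convex-order statement was suggested by Finski's lower bounds on the horizontal mean curvature of compact complex fibrations [7], by analogy with Hitchin's fibration of the space of lines in $\mathbb R^3$ [10]. We use neither result. Our direct proof combines partial balayage [8] with a minimum principle in the spirit of [11]. Lemma 2 rests on the classical Bouguer–Dupin metacentre formula, applied to the zonoid trimmed regions of [13].

## 3 Affine and Unrestricted Coupling Layers

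### 3.1 Architecture

Let $D\ge2$, and let $\mathcal P_D$ be the set of distributions $\mu$ on $\mathbb R^D$ with finite loss $\mathcal D_{\rm KL}(\mu\|\mathcal N)$, where $\mathcal N$ is standard normal. Such a $\mu$ has a density, finite second moments and finite entropy $H$.

For $\mathbf x\sim\mu$ and $\mathbf Q\in SO(D)$, split $\mathbf y=\mathbf Q\mathbf x$ into $\mathbf p=(y_1,\dots,y_k)$ and $\mathbf a=(y_{k+1},\dots,y_D)$. Thus $D_P=k$ and $D_A=D-k$. A coupling replaces each $a_i$ by $\tau_i(a_i|\mathbf p)$, which is increasing in $a_i$. As in [3], the dependence on $\mathbf p$ is arbitrary.

Let $m_i$ and $\sigma_i^2$ be the mean and variance of $a_i$ given $\mathbf p$. By [3, Theorem 1], the best affine $\tau$ lowers the loss by
$$\Delta_k^{\rm aff}(\mathbf Q)=\tfrac12\sum_i\mathbb E_{\mathbf p}\big[m_i^2+\sigma_i^2-1-\log\sigma_i^2\big].$$
No coupling changes the passive marginal $\mu_P$ or the conditional total correlation of $\mathbf a$ [5]. The best unrestricted $\tau$ is therefore the conditional quantile transform to $\mathcal N$, and it gains
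$$\Delta_k^{\rm any}(\mathbf Q)=\sum_i\mathbb E_{\mathbf p}\,\mathcal D_{\rm KL}\big(\mu(a_i|\mathbf p)\,\|\,\mathcal N\big).$$

Write $\alpha_k(\mathbf Q)$ and $\varphi_k(\mathbf Q)$ for the contributions of $a=y_{k+1}$ to these two sums. Their difference is a mean negentropy, so
$$0\le\alpha_k(\mathbf Q)\le\varphi_k(\mathbf Q)\le\mathcal D_{\rm KL}(\mu\|\mathcal N).\tag{1}$$
For Haar distributed $\mathbf Q$, all active coordinates contribute equally on average. The mean gains per active dimension are
$$\alpha_k=\mathbb E\,\alpha_k(\mathbf Q)=\frac{\mathbb E\,\Delta_k^{\rm aff}}{D-k},\qquad \varphi_k=\mathbb E\,\varphi_k(\mathbf Q)=\frac{\mathbb E\,\Delta_k^{\rm any}}{D-k}.$$
We call $(\alpha_k,\varphi_k)_{k=0}^{D-1}\in\mathbb R^{2D}$ the *gain profile* of $\mu$.

Put $M=\mathbb E|\mathbf x|^2/D$ and $H_k=\mathbb E_{\mathbf Q}H[y_1,\dots,y_k]$, with $H_0=0$. With $\sigma^2=\operatorname{Var}(a|\mathbf p)$,
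$$\alpha_k=\frac{M-1}2-\frac12\mathbb E\log\sigma^2,\qquad \varphi_k=\frac{M-1}2+\frac12\log(2\pi e)-(H_{k+1}-H_k).\tag{2}$$

*Example 1.* Let $\mu$ be uniform on $[-\sqrt3,\sqrt3]^D$ and $\mathbf Q=\mathbf 1$. Then $\alpha_k(\mathbf Q)=0$ and $\varphi_k(\mathbf Q)=\frac12\log(\pi e/6)>0$ for every $k$. So there is no exchange rate for a fixed rotation.

### 3.2 Learnt Scale and Passive Density

Let $\rho$ be the density of $\mathbf p$. For a single rotation, $\rho$ and $\sigma$ can be prescribed independently. Across rotations they constrain each other.

**Lemma 1 (Two passive dimensions).** *Let $\mu$ be a density on $\mathbb R^3$ with finite second moments, let $k=2$, and let $\mathbf Q$ be Haar distributed and independent of $\mathbf x$. Then*
$$W=2\pi\,\rho(\mathbf p)\,\sigma^2(\mathbf p)$$
*dominates $\mathcal U([0,1])$ in convex order. That is,*
$$\mathbb E\,W=\tfrac12,\qquad \mathbb E\,(c-W)_+\ge c^2/2\quad(0\le c\le1).\tag{3}$$
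*In particular, $\mathbb E\log W\le-1$. If $\mu$ is spherically symmetric, then $W$ is exactly uniform.*

The proof solves an electrostatic problem in each passive plane. The minimizing charge is lifted to the graph of the conditional mean, which is the surface that the affine layer flattens. When the plane is tilted, the second variation of the energy of this charge is expressed by $W$. Details are in Appendix A.1.

For $\mu\in\mathcal P_3$, the logarithmic bound reads
$$H_2\ \ge\ \mathbb E\log(2\pi e\,\sigma^2).\tag{4}$$
Han's inequality says $H_2\ge2(H_3-H_2)$. By (4), it remains true when the conditional entropy $H_3-H_2$ is replaced by its Gaussian upper bound.

*Example 2.* For the uniform distribution on the unit ball, $\rho=\frac3{2\pi}(1-|\mathbf p|^2)^{1/2}$ and $\sigma^2=\frac13(1-|\mathbf p|^2)$. Thus $W=(1-|\mathbf p|^2)^{3/2}$, which is uniform. For $\mu=\mathcal N(0,\Sigma)$, the variable $W$ is a uniform variable times the independent factor $\sigma^3/\sqrt{\det\Sigma}$, whose mean is one.

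We also need a planar companion, proved in Appendix A.2.

**Lemma 2 (One passive dimension).** *Let $\mu\in\mathcal P_2$ and $k=1$, and let $h(\mathbf Q)$ be the standard deviation of $p$. Then*
$$H_1\ \ge\ \tfrac12\log(2\pi e)+\mathbb E\log\sigma^2-\mathbb E\log h.\tag{5}$$

### 3.3 Tight Bounds on the Gains

Applied to conditional distributions, the two lemmas give inequalities in every dimension. Our main result states that, apart from elementary bounds, there are no others.

**Theorem 1 (All gain profiles).** *The closure of the set of gain profiles of $\mathcal P_D$ is the cone $\mathcal C_D\subset\mathbb R^{2D}$ defined by*
$$\alpha_0\ge0,\qquad\alpha_k\le\varphi_k,\qquad\varphi_k\le\varphi_{k+1},\tag{6}$$
$$\alpha_{k+1}\ge\tfrac12(\alpha_k+\varphi_k),\tag{7}$$
$$\alpha_{k+2}\ge\tfrac12(\varphi_k+\varphi_{k+1}).\tag{8}$$
*Each inequality is imposed whenever its indices lie in $\{0,\dots,D-1\}$.*

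Appendix A.3 proves that the inequalities hold, and Appendix A.6 proves that they are complete.

The theorem decides every non-strict inequality between continuous functions of the gains, linear or not. Such an inequality holds for all data distributions exactly when it holds on $\mathcal C_D$.

### 3.4 Extremal Distributions

For $0\le d\le D-1$, we define three profiles $A_d,B_d,C_d$. All three have $\varphi_k=\alpha_k=0$ for $k<d$ and $\varphi_k=1$ for $k\ge d$. They differ in how soon the affine layer catches up. Entries with an index above $D-1$ are dropped.

| Profile | $\alpha_d$ | $\alpha_{d+1}$ | $\alpha_k,\ k\ge d+2$ | Data |
|---|---|---|---|---|
| $A_d$ | $1$ | $1$ | $1$ | one thin $d$-dimensional sheet |
| $B_d$ | $0$ | $1$ | $1$ | two parallel sheets |
| $C_d$ | $0$ | $1/2$ | $1$ | one sheet in a faint cloud |

The exception in the last column is $A_0$, which is the profile of a shifted normal distribution.

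**Lemma 3.** *Every point of $\mathcal C_D$ is a nonnegative combination of the $A_d$, $B_d$ and $C_d$.*

**Lemma 4.** *Let $R\ne A_0$ be one of these profiles. For small $\delta>0$, there are densities $\nu_\delta\le\delta^{-D}$, supported in the centred ball of radius $\sqrt D+1$, whose gain profiles divided by $\log(1/\delta)$ converge to $R$ as $\delta\to0$.*

The proofs are in Appendices A.4 and A.5.

*Example 3.* The profile $C_d$ explains the number two. Consider a sheet of thickness $\delta$ in a faint cloud. Given $d$ passive coordinates, the active coordinate has a peak of width $\delta$. A spline exploits this peak, but the variance is dominated by the cloud. Each further passive coordinate lowers the conditional weight of the cloud by a factor of order $\delta$. After two of them, the cloud contributes no more than the peak's own variance $\delta^2$.

### 3.5 Determining the Exchange Rate

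**Corollary 1 (Two dimensions suffice).** *Every $\mu\in\mathcal P_D$ satisfies*
$$\alpha_k\le\varphi_k\le\alpha_{k+2}\qquad(0\le k\le D-3),$$
*and hence, with $D_A=D-k$,*
$$\mathbb E\,\Delta^{\rm aff}_{k+2}\ \ge\ \Big(1-\frac2{D_A}\Big)\,\mathbb E\,\Delta_k^{\rm any}.\tag{9}$$
*The factor is optimal, even if the affine layer may choose its split depending on $\mu$. The infima of $\alpha_k/\varphi_k$, $\alpha_{k+1}/\varphi_k$ and $\alpha_{k+2}/\varphi_k$ over all $\mu$ with $\varphi_k>0$ are $0$, $\frac12$ and $1$.*

The proofs of all corollaries are in Appendix A.7.

*Example 4.* Take $D=3072$, the dimension of a $32\times32$ colour image. For any data of finite loss, an affine layer with 1538 passive coordinates achieves more than 99.8% of the mean gain of an unrestricted layer with 1536. In contrast, the plane has no two dimensions to spare. For $D=2$, the profile $B_1$ shows that the mean affine gain can be arbitrarily small while the mean spline gain is arbitrarily large.

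## 4 Layer-wise Learning

Is the price due again in every layer? For flows that share one rotation, it is not.

Fix cuts $0\le k_1<\dots<k_L<k_{L+1}=D$. After one Haar rotation, layer $l$ transforms the coordinates $k_l+1,\dots,k_{l+1}$ depending on the first $k_l$. The layers are applied in the order $l=L,\dots,1$, so each reads untransformed coordinates. We call this a *triangular flow*. Its loss is a sum over the layers, so layer-wise and end-to-end training have the same optimum.

**Corollary 2 (The price is paid once).** *Let $\mu\in\mathcal P_D$ and $k_L\le D-3$. Let $\mathcal L^{\rm any}$ be the mean loss of the optimal unrestricted triangular flow with cuts $k_1,\dots,k_L$. Let $\mathcal L^{\rm aff}$ be that of the optimal affine one with cuts $k_1+2,\dots,k_L+2$. Then*
$$\mathcal L^{\rm aff}-\mathcal L^{\rm any}\ \le\ 2\varphi_{k_L}\ \le\ \frac2{D-k_L}\,\mathcal D_{\rm KL}(\mu\|\mathcal N).$$

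Theorem 1 also compares the affine gain with the passive part of the loss, which the layer does not touch.

**Corollary 3.** *For $\mu\in\mathcal P_D$ and $2\le D_P<D$,*
$$\mathbb E\,\Delta^{\rm aff}_{D_P}\ \ge\ \frac{D_A}{D_P}\,\mathbb E\,\mathcal D_{\rm KL}(\mu_P\|\mathcal N).$$
*Equality holds for shifted standard normal distributions and, if $D_P=2$, for all spherically symmetric $\mu$.*

For the usual half split with $D\ge4$, an affine layer thus removes on average at least as much loss as its passive half contains. The bound carries over to each step of the layer-wise algorithm of [3] whose candidate set includes a fresh Haar rotation.

## 5 Conclusion

We determined the joint range of the mean gains of affine and unrestricted coupling layers. Everything an elementwise coupling can gain from higher moments is matched, per active dimension, by the first two moments given two more coordinates. A thin sheet in a faint cloud shows that both coordinates are needed.

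These statements concern ideal conditioners and averages over rotations. They do not cover finite networks, and they do not compare the final losses of deep flows that draw a new rotation in every layer. Whether such flows also have a finite exchange rate remains open.

## A Proofs

We use the standard properties of entropy and KL divergence [1] without comment. Brackets $\langle\cdot\rangle$ denote uniform averages over a circle or sphere.

Lemmas 1 and 2 are first proved for finite Gaussian mixtures and then extended by the following **approximation**. Every density $f$ with finite second moments is a limit of such mixtures $f_n$ in $L^1((1+|\mathbf x|^2)\,d\mathbf x)$. For each rotation, the fibre moments $M_j(\mathbf p)=\int a^jf(\mathbf p,a)\,da$, $j=0,1,2$, then converge in $L^1(d\mathbf p)$. Since $\rho=M_0$ and $\rho\sigma^2=M_2-M_1^2/M_0$, we obtain $\rho_n\to\rho$ in $L^1$ and $\rho_n\sigma_n^2\to\rho\sigma^2$ in $\rho$-probability.

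### A.1 Proof of Lemma 1

Let $f$ be the density of $\mu$, let $u\in S^2$ be the active direction, and let $P_u$ be the orthogonal projection onto $u^\perp$. We regard $\rho_u,m_u,\sigma_u,W_u$ as functions on $u^\perp$.

**Step 1: The mean.** Writing the variance with two independent copies gives
$$\rho_uW_u(p)=\pi\iint f(p+au)f(p+a'u)(a-a')^2\,da\,da'.$$
By polar coordinates around $x$,
$$\mathbb E\,W=\pi\int f(x)\Big\langle\int_{\mathbb R}f(x+ru)\,r^2dr\Big\rangle dx=\pi\cdot\frac2{4\pi}=\frac12.$$

In Steps 2–5, $f$ is a finite Gaussian mixture. Fix $c\in(0,1)$ and put $t=1-c$.

**Step 2: An energy.** For compactly supported positive measures $\lambda$ of mass $t$ on $\mathbb R^3$, define
$$V(u,x)=\int\log|P_u(x-y)|\,f(y)\,dy,$$
$$\mathcal E(u,\lambda)=-\iint\log|P_u(x-y)|\,d\lambda(x)\,d\lambda(y)+2\int V(u,x)\,d\lambda(x).$$
Let $\mathcal E_*(u)=\inf_\lambda\mathcal E(u,\lambda)$. The energy depends on $\lambda$ only through its projection to $u^\perp$. The triangle inequality gives
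$$\Big|\log\frac{|p-q|}{1+|p|}\Big|\le\log(1+|q|)+\log\Big(1+\frac1{|p-q|}\Big).\tag{10}$$
Hence the continuous function $V(u,\cdot)$ equals $\log(1+|p|)+O(1)$ on $u^\perp$.

We use Frostman's theorem with an external field [16, Theorem I.1.3]. Let $\Psi$ be continuous on the plane, with $\Psi(p)-\log|p|\to\infty$ as $|p|\to\infty$. Then
$$-\iint\log|p-q|\,d\omega\,d\omega+2\int\Psi\,d\omega$$
has a minimizer $\omega$ among probability measures, with compact support and finite logarithmic energy. Moreover, there is a constant $F$ such that $\Psi(p)-\int\log|p-q|\,d\omega(q)$ is at least $F$ outside a set of capacity zero, and at most $F$ on $\operatorname{supp}\omega$.

Since $t<1$, this applies to $\Psi=V(u,\cdot)/t$. Thus $\mathcal E_*(u)$ is finite and attained by $\nu_u=t\omega$.

The function $\mathcal E_*$ is continuous. For a rotation $R$,
$$V(Ru,Rx)-V(u,x)=\int\log\frac{|P_u(x-y)|}{1+|P_ux|}\,\big(f(Ry)-f(y)\big)\,dy,$$
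because the last factor integrates to zero. By (10) and Gaussian decay, this tends to zero uniformly in $x$ as $R\to\mathbf 1$. Therefore $\mathcal E(Ru,R_\sharp\lambda)-\mathcal E(u,\lambda)\to0$ uniformly over all $\lambda$ of finite energy.

**Step 3: The minimizer satisfies $\nu_u\le\rho_u$.** Drop the index $u$ and put
$$g(p)=\int\log|p-q|\,d(\rho-\nu)(q).$$
Let $p\in\operatorname{supp}\nu$, so that $-\infty<g(p)\le tF$. A set of capacity zero meets every circle in a set of length zero. The mean of $g$ over the circle of radius $r$ around $p$ is thus at least $tF\ge g(p)$.

The mean of $\log|\cdot-q|$ over this circle is $\log\max(r,|p-q|)$. Consequently,
$$0\le\int\log_+\frac r{|p-q|}\,d(\rho-\nu)(q)=\int_0^r\frac{\rho(B(p,s))-\nu(B(p,s))}s\,ds$$
for all $r>0$. It follows that $\liminf_{s\to0}\nu(B(p,s))/\rho(B(p,s))\le1$ at every point of $\operatorname{supp}\nu$. For Radon measures, this bound at all points of a set $S$ implies $\nu(S)\le\rho(S)$ [14, Lemma 2.13]. Hence $\nu\le\rho$.

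**Step 4: Tilting the plane.** Let $\Delta_S$ be the Laplacian on $S^2$, acting on $u$. We have $\log|P_uz|=\log|z|+\log\sin\angle(u,z)$. For a unit vector $v$,
$$\Delta_S\log\sin\angle(u,v)=-1+2\pi(\delta_v+\delta_{-v}).\tag{11}$$
Indeed, $(\sin\theta)^{-1}(\sin\theta\cot\theta)'=-1$, and the singularities at the two poles are logarithmic.

Put $K_x(v)=\int_0^\infty f(x+rv)\,r^2dr$. This is a probability density on $S^2$ that is smooth in $(x,v)$. Up to a term independent of $u$,
$$V(u,x)=\int_{S^2}\log\sin\angle(u,v)\,K_x(v)\,dv.$$
So $V$ is smooth in $u$, with derivatives jointly continuous in $(u,x)$. By (11),
$$\Delta_SV(u,x)=-1+2\pi\int_{\mathbb R}f(x+ru)\,r^2dr.\tag{12}$$

Fix $u_0$. Let $\lambda_0$ be the image of $\nu_{u_0}$ under $p\mapsto p+m_{u_0}(p)u_0$, and set $G(u)=\mathcal E(u,\lambda_0)$. Then $G\ge\mathcal E_*$, with equality at $u_0$.

The function $m_{u_0}$ is smooth, hence Lipschitz on a disc containing $\operatorname{supp}\nu_{u_0}$. The directions of all chords of $\operatorname{supp}\lambda_0$ therefore stay a positive distance from $\pm u_0$. Also, $\lambda_0$ has finite logarithmic energy and no atoms. By (11), the first term of $G$ is smooth near $u_0$, with Laplacian $t^2$.

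At $u=u_0$ and $x=p+m_{u_0}(p)u_0$, the right side of (12) equals $W_{u_0}(p)-1$. Thus
$$\Delta_SG(u_0)=t^2-2t+2\int W_{u_0}\,d\nu_{u_0}.$$
Define $b(u)=\int(W_u-c)_+\,\rho_u\,dp$. By Step 3, the last integral is at most $ct+b(u_0)$. Since $c=1-t$,
$$\Delta_SG(u_0)\le2b(u_0)-t^2.\tag{13}$$

**Step 5: Averaging.** The function
$$b(u)=\int\big(2\pi(M_0M_2-M_1^2)-cM_0\big)_+\,dp$$
is continuous by dominated convergence. Given $\varepsilon>0$, approximate $2(b-\langle b\rangle)$ uniformly by a finite sum of nonconstant spherical harmonics. This yields a smooth $\psi$ with
$$\Delta_S\psi\ge2(b-\langle b\rangle)-\varepsilon.$$
Choose $u_0$ to minimize the continuous function $\mathcal E_*-\psi$. Then $G-\psi$ is also minimal at $u_0$, so $\Delta_SG(u_0)\ge\Delta_S\psi(u_0)$. Together with (13), this gives $2\langle b\rangle\ge t^2-\varepsilon$.

Hence $\mathbb E(W-c)_+\ge(1-c)^2/2$. By Step 1,
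$$\mathbb E(c-W)_+=\mathbb E(W-c)_++c-\tfrac12\ \ge\ c^2/2.$$

**Step 6: General densities.** The function $(c-W)_+$ is bounded and continuous in $W\ge0$. By the approximation above, $\int(c-W_u)_+\rho_u\,dp$ converges for each $u$. Bounded convergence in $u$ proves (3) for general $f$. The cases $c=0,1$ follow by continuity.

For $W>0$,
$$-\log W\ \ge\ 1-W+\int_0^1(c-W)_+\,\frac{dc}{c^2},$$
with equality if $W\le1$. Taking expectations gives $-\mathbb E\log W\ge\frac12+\frac12$.

Finally, let $f(x)=f_0(|x|^2/2)$, so that $m=0$. Put $z=|p|^2/2$. The $\rho$-mass outside the disc of radius $|p|$ is
$$2\pi\int_{\mathbb R}\int_{|a|}^\infty f_0(z+r^2/2)\,r\,dr\,da=2\pi\int_{\mathbb R}r^2f_0(z+r^2/2)\,dr=W(p).$$
So $W$ is the tail function of the continuous variable $|\mathbf p|$, evaluated at $|\mathbf p|$. It is therefore uniform. □

### A.2 Proof of Lemma 2

Write $p=x_1\cos\theta+x_2\sin\theta$ and $a=\partial_\theta p$, so that $\partial_\theta a=-p$. Primes denote derivatives in $\theta$. Let $\Sigma$ be the covariance matrix of $\mu$, and let $T_\theta$ be the upper tail function of $p$. Let $\gamma$ and $\Phi$ be the standard normal density and distribution function, and put $I=\gamma\circ\Phi^{-1}$. We claim that
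$$\mathbb E\,\frac{h(\theta)\,\rho(p)\,\sigma^2(p)}{I(T_\theta(p))}\le\sqrt{\det\Sigma}.\tag{14}$$
In the approximation above, $T_\theta$, $h$ and $\Sigma$ converge too. By Fatou's lemma, it suffices to prove (14) for finite Gaussian mixtures. Both sides are translation invariant, so we assume mean zero.

For $s\in(0,1)$, let $q(\theta,s)=T_\theta^{-1}(s)$ and $w(\theta,s)=\mathbb E[p\,;\,p>q]$. For a polynomial $g(p,a)$,
$$\partial_\theta\,\mathbb E[g\,;\,p>q]=\mathbb E[\partial_\theta g\,;\,p>q]+\rho(q)\,\mathbb E[g\cdot(a-q')\mid p=q].$$
The choices $g=1$, $g=p$ and $g=a$ give, in turn,
$$q'=m(q),\qquad w'=\mathbb E[a\,;\,p>q],\qquad w+w''=\rho(q)\,\sigma^2(q).$$

We have $\partial_sw=q$ and $0\le w\le h\sqrt{\min(s,1-s)}$. Integration by parts and the Cauchy–Schwarz inequality yield
$$\int_0^1\frac{w(\theta,s)}{I(s)}\,ds=\int_{\mathbb R}w(\theta,\Phi(z))\,dz=-\int_{\mathbb R}z\,q(\theta,\Phi(z))\,\gamma(z)\,dz\le h(\theta).$$

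Differentiating the quadratic form $h^2$ twice gives $h+h''=\det\Sigma/h^3>0$. Also, $\langle h^{-2}\rangle=(\det\Sigma)^{-1/2}$. Since $T_\theta(p)$ is uniform, the left side of (14) equals
$$\int_0^1\frac{\langle h(w+w'')\rangle}{I(s)}\,ds=\int_0^1\frac{\langle(h+h'')w\rangle}{I(s)}\,ds\le\langle(h+h'')h\rangle=\sqrt{\det\Sigma}.$$
This proves (14).

Now apply Jensen's inequality to (14), using $\int_0^1\log I=-\frac12\log(2\pi e)$:
$$\langle\log h\rangle-H_1+\mathbb E\log\sigma^2+\tfrac12\log(2\pi e)\le\tfrac12\log\det\Sigma.$$
All terms are finite because $\mu\in\mathcal P_2$. By Hadamard's inequality, $\sqrt{\det\Sigma}\le h(\theta)h(\theta+\pi/2)$. The right side is thus at most $2\langle\log h\rangle$, which gives (5). □

### A.3 Proof of Theorem 1: Necessity

The first two conditions in (6) follow from (1). For the third, conditioning reduces entropy:
$$H[y_{k+2}\mid y_1,\dots,y_{k+1}]\le H[y_{k+2}\mid y_1,\dots,y_k].$$
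Averaging over $\mathbf Q$ gives $H_{k+2}-H_{k+1}\le H_{k+1}-H_k$, that is, $\varphi_k\le\varphi_{k+1}$.

By (2), inequality (5) says $2\alpha_1\ge\alpha_0+\varphi_0$ on $\mathcal P_2$. Likewise, (4) says $2\alpha_2\ge\varphi_0+\varphi_1$ on $\mathcal P_3$.

Now let $n\in\{2,3\}$ and $k+n\le D$. Let $\nu$ be the conditional distribution of $(y_{k+1},\dots,y_{k+n})$ given $\mathbf Q$ and $y_1,\dots,y_k$. By the chain rule, $\nu\in\mathcal P_n$ almost surely.

If $\mathbf R\in SO(n)$ is an independent Haar rotation, then $\operatorname{diag}(\mathbf 1_k,\mathbf R,\mathbf 1)\,\mathbf Q$ is again Haar distributed and gives the same first $k$ coordinates. By Tonelli's theorem,
$$\alpha_{k+j}(\mu)=\mathbb E\,\alpha_j(\nu),\qquad\varphi_{k+j}(\mu)=\mathbb E\,\varphi_j(\nu)\qquad(0\le j<n).$$
The cases $n=2$ and $n=3$ give (7) and (8). □

### A.4 Proof of Lemma 3

Define the jumps $j_0=\varphi_0$ and $j_k=\varphi_k-\varphi_{k-1}$, the gaps $g_k=\varphi_k-\alpha_k$, and $z_k=\min(j_k,g_k)$. By (6), they are nonnegative and $z_0=g_0$. Inequalities (7) and (8) become
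$$g_k\le j_k+\tfrac12g_{k-1}\quad(k\ge1),\qquad g_k\le j_k+\tfrac12j_{k-1}\quad(k\ge2).$$
Hence $0\le g_k-z_k\le\frac12z_{k-1}$ for all $k\ge1$.

Set $c_d=2(g_{d+1}-z_{d+1})$ for $d\le D-2$, and $c_{D-1}=0$. Then $0\le c_d\le z_d$, so
$$\sum_d\big[(j_d-z_d)A_d+(z_d-c_d)B_d+c_dC_d\big]$$
is a nonnegative combination. Its jumps are $j_k$. Its gap is $z_0=g_0$ at $k=0$, and $z_k+\frac12c_{k-1}=g_k$ at $k\ge1$. It therefore equals the given point. □

### A.5 Proof of Lemma 4

Put $\Lambda=\log(1/\delta)$, $\eta=1/\Lambda$ and $r=\sqrt D+1$. Let $\mathbf U$ be uniform on $[0,1]^d\times[0,\delta]^{D-d}$. Define $\mathbf x\sim\nu_\delta$ as follows:

- For $A_d$ with $d\ge1$, let $\mathbf x=\mathbf U$.
- For $B_d$, let $\mathbf x=\mathbf U+\eta\zeta\mathbf e_{d+1}$, where $\zeta\in\{0,1\}$ is an independent fair coin.
- For $C_d$, let $\mathbf x=\mathbf U$ with probability $1-\eta$. Otherwise, draw $\mathbf x$ uniformly from the centred ball of radius $r$.

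For small $\delta$, the stated bounds on support and density hold. They imply $\mathcal D_{\rm KL}(\nu_\delta\|\mathcal N)\le D\Lambda+O(1)$. By (1), the gains divided by $\Lambda$ are bounded uniformly in $\mathbf Q$. Limits and upper limits for almost every $\mathbf Q$ thus pass to the average.

Fix a $\mathbf Q$ all of whose minors are nonzero, which holds almost surely. Constants below may depend on $\mathbf Q$. Since the support is bounded,
$$\alpha_k(\mathbf Q)=-\mathbb E\log\sigma+O(1).$$

**Unrestricted gains.** The first $k$ coordinates of $\mathbf Q\mathbf U$ are the image of a uniform point of the unit cube under a $k\times D$ matrix $\mathbf G$. By the Cauchy–Binet formula, $\det(\mathbf G\mathbf G^\top)$ is of exact order $\delta^{2(k-d)_+}$.

Write $\mathbf G=(\mathbf G\mathbf G^\top)^{1/2}\mathbf O$, where $\mathbf O$ has orthonormal rows. The image of the uniform point under $\mathbf O$ has density and support bounded in terms of $D$. Also, the entropy of a mixture of two distributions differs from the weighted mean of their entropies by at most $\log2$. In all three cases, we conclude that
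$$\sup\rho=O\big(\delta^{-(k-d)_+}\big),\qquad H[y_1,\dots,y_k]=-(k-d)_+\Lambda+O(1).\tag{15}$$
So $\varphi_k(\mathbf Q)$ is $O(1)$ for $k<d$ and $\Lambda+O(1)$ for $k\ge d$. By (1), these are also upper bounds on $\alpha_k(\mathbf Q)$.

**Profile $A_d$, and $B_d$ for $k\ge d+1$.** Suppose that $\mathbf x$ lies within $O(\delta)$ of $\operatorname{span}(\mathbf e_1,\dots,\mathbf e_j)$ and that $k\ge j$. The leading $j\times j$ minor of $\mathbf Q$ is nonzero, so $a$ is a linear function of $\mathbf p$ on this span. Hence $\sigma=O(\delta)$ and $\alpha_k(\mathbf Q)=\Lambda+O(1)$. Take $j=d$ for $A_d$ and $j=d+1$ for $B_d$.

**Profile $B_d$ for $k=d$.** Subtract from $a$ the linear function of $\mathbf p$ that agrees with it on $\operatorname{span}(\mathbf e_1,\dots,\mathbf e_d)$. The remainder is $\kappa\eta\zeta+O(\delta)$, where $\kappa\ne0$ is a ratio of leading minors. Thus
$$\sigma(\mathbf p)\ge|\kappa|\,\eta\sqrt{\operatorname{Var}(\zeta|\mathbf p)}-O(\delta).$$

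For $d\ge1$, the distribution of $\mathbf p$ given $\zeta=0$ is a fixed density convolved with a probability measure. Given $\zeta=1$, it is translated by $O(\eta)$. Translation is continuous in $L^1$, so the total variation distance between the two tends to zero. Hence $\operatorname{Var}(\zeta|\mathbf p)\to\frac14$ in probability. For $d=0$, this is trivial.

It follows that $\sigma\ge|\kappa|\eta/4$ outside an event $E$ that is determined by $\mathbf p$ and has probability $\epsilon\to0$. The complement of $E$ contributes $O(\log\Lambda)$ to $\alpha_d(\mathbf Q)$.

Conditioning on $E$ does not change the distribution of $a$ given $\mathbf p$, and it yields a density of at most $\delta^{-D}/\epsilon$. By (1) for this conditioned density, $E$ contributes at most
$$\epsilon\big(D\Lambda+\log(1/\epsilon)+O(1)\big)=o(\Lambda).$$
So $\alpha_d(\mathbf Q)=o(\Lambda)$.

**Profile $C_d$.** Let $f_k$ be the joint density of $(\mathbf p,a)$, and let $\rho_\circ,\sigma_\circ$ refer to the uniform distribution on the ball. Then
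$$\rho\sigma^2=\min_z\int(a-z)^2f_k(\mathbf p,a)\,da\ \ge\ \eta\,\rho_\circ\sigma_\circ^2=\text{const}\cdot\eta\,(r^2-|\mathbf p|^2)^{1+(D-k)/2}.$$
The function $\log(r^2-|\mathbf p|^2)$ is bounded on the sheet and integrable over the ball. With (15), we obtain for $k\ge d$ that
$$\alpha_k(\mathbf Q)\le\tfrac12(k-d)\Lambda+O(\log\Lambda).$$
This gives the required upper bounds at $k=d$ and $k=d+1$. The matching lower bounds on the averages follow from Appendix A.3: $\alpha_{d+1}\ge\varphi_d/2$, and $\alpha_k\ge\varphi_d$ for $k\ge d+2$. □

### A.6 Proof of Theorem 1: Sufficiency

By Lemma 3, a point of $\mathcal C_D$ has the form $w_0A_0+\Pi$ with $\Pi=\sum_{j=1}^Jw_jR_j$. Here all $w_j\ge0$, and the $R_j\ne A_0$ are profiles from the table. We first approximate $\Pi$ by placing rare copies of the distributions of Lemma 4 far apart.

Let $w=\sum_{j\ge1}w_j$ and $\varepsilon>0$. Let $\nu_0$ be $\mathcal N$ conditioned on a centred ball of radius $r_0\ge\sqrt D+1$, where $r_0$ is so large that $\mathcal D_{\rm KL}(\nu_0\|\mathcal N)\le\varepsilon$. Choose $T$ so large that the set
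$$\mathcal G=\{\mathbf Q:\ T|Q_{11}|>2r_0\}$$
has Haar measure at least $1-\varepsilon$.

Let $\nu_j$ be the distribution of Lemma 4 for $R_j$, translated by $jT\mathbf e_1$. With $\Lambda=\log(1/\delta)>w$, put
$$\mu_\delta=\Big(1-\frac w\Lambda\Big)\nu_0+\sum_{j=1}^J\frac{w_j}\Lambda\,\nu_j.$$
We let $\delta\to0$ with all other parameters fixed.

By (2), the translations change the gains of the $\nu_j$ by $O(1)$. The weighted mean of the component profiles is therefore within $\varepsilon+o(1)$ of $\Pi$ in each entry. The weighted mean of the component losses is at most $\varepsilon+Dw+o(1)$. By convexity, so is the loss of $\mu_\delta$. We compare the profile of $\mu_\delta$ with the weighted mean.

- *The entries $\varphi_k$.* The entropy of each marginal differs from the weighted mean of the component entropies by at most the entropy of the mixture weights, which tends to zero. By (2), the error is $o(1)$.
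- *The entries $\alpha_k$ with $k\ge1$.* For $\mathbf Q\in\mathcal G$, the coordinate $y_1$ identifies the component. So $\alpha_k(\mathbf Q)$ equals the weighted mean exactly. For other $\mathbf Q$, both numbers lie in $[0,\varepsilon+Dw+o(1)]$ by (1). The error is at most $\varepsilon(\varepsilon+Dw)+o(1)$.
- *The entry $\alpha_0$.* The mean and covariance of $\mu_\delta$ converge to those of $\nu_0$. Hence $\alpha_0(\mu_\delta)\to\alpha_0(\nu_0)\le\varepsilon$, while the corresponding entry of $\Pi$ is zero.

Finally, translate $\mu_\delta$ by a vector $\mathbf b$ with $|\mathbf b|^2=2Dw_0$. The mean of $\mu_\delta$ tends to zero, so by (2) this adds $w_0+o(1)$ to every entry. Since $\varepsilon$ was arbitrary, $w_0A_0+\Pi$ is a limit of gain profiles. □

### A.7 Proofs of the Corollaries

*Corollary 1.* By (8) and (6), $\alpha_{k+2}\ge\varphi_k$. Multiplying by $D-k-2$ gives (9). The lower bounds $0$ and $\frac12$ on the other two ratios follow from (1) and (7).

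By Lemma 4 for $C_k$, all three bounds are approached. Along the same distributions,
$$\frac{\max_j\mathbb E\,\Delta_j^{\rm aff}}{\mathbb E\,\Delta_k^{\rm any}}\ \longrightarrow\ \frac{\max\{(D_A-1)/2,\ D_A-2\}}{D_A}=1-\frac2{D_A},$$
because $D_A\ge3$. □

*Corollary 2.* Let $\mathbf z$ be the output of a triangular flow. Up to a constant, its loss is $\sum_i\mathbb E[\frac12z_i^2-\log(\partial z_i/\partial y_i)]$, and each summand can be minimized separately. The unrestricted flow thus gains $\sum_l(k_{l+1}-k_l)\varphi_{k_l}$ on average. The affine flow with shifted cuts gains
$$\sum_{l<L}(k_{l+1}-k_l)\,\alpha_{k_l+2}+(D-k_L-2)\,\alpha_{k_L+2}.$$
Corollary 1 gives the first inequality. The second holds because the $\varphi_k$ are nonnegative, nondecreasing and sum to $\mathcal D_{\rm KL}(\mu\|\mathcal N)$. □

*Corollary 3.* Let $k=D_P$. By the chain rule, (6) and (8),
$$\mathbb E\,\mathcal D_{\rm KL}(\mu_P\|\mathcal N)=\sum_{j<k}\varphi_j\le\frac k2\,(\varphi_{k-2}+\varphi_{k-1})\le k\,\alpha_k.$$
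This is the claimed bound. For a shifted standard normal distribution, all entries of the profile coincide, which gives equality. If $\mu$ is spherically symmetric, so is the distribution of $(y_1,y_2,y_3)$. Lemma 1 then gives $\varphi_0+\varphi_1=2\alpha_2$. □
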